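# Independent Learning Is Undecidable Beyond Diagonal Dominance: A Mean-Field Team Construction

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study independent gradient play in quadratic games, where each agent controls one real number and follows its own learning-rate schedule. Diagonal dominance guarantees convergence to a unique Nash equilibrium for all such schedules. We ask whether an exact and checkable condition exists, and we prove that none does. For every $\kappa>0$, convergence under all schedules is undecidable for strongly monotone games with 155 agents that violate diagonal dominance by a factor of at most $1+\kappa$. With factor at most $1$, the same question is a determinant test. The proof groups agents into teams and splits each team's action into its mean and its deviation from the mean. The means force every order of updates that sustains growth to follow a fixed protocol. Under this protocol, the deviations search for a solution of a Post correspondence problem. As consequences, we obtain undecidability for independent natural policy gradient in linear-quadratic games, and for linear temporal-difference learning on a finite replay buffer.

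## 1. Introduction

Independent learning is the simplest way to train several agents: each follows the gradient of its own cost at its own pace. Outside cooperative problems it can diverge, even in linear-quadratic (LQ) games [2]. Convergence theorems for general-sum games therefore rest on sufficient conditions, such as large system noise [3] or diagonal dominance [1]. Much of the progress consists of making these conditions weaker and easier to verify. In this work we determine how far that program can go.

We make two modeling choices: (i) actions are scalar and costs are quadratic; and (ii) learning rates differ across agents and vary over time.

**The scalar quadratic model** gives linear dynamics with exact gradients and no delays. It is the local model near a strict equilibrium of a smooth game with scalar actions. An impossibility result here carries over to every larger class.

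**Time-varying rates** arise whenever agents tune their steps separately or update at different frequencies. They also arise when one learner samples its data in a nonuniform order. A guarantee for independent learners should not depend on their schedules being coordinated.

These choices lead to the following question:

<p align="center"><i>Can one decide, from the description of a game, whether independent learning converges under all learning-rate schedules?</i></p>

The answer is no. Our **main contributions** are:

- We characterize convergence under all schedules through products of best-response maps (Theorem 2.2). For diagonally dominant games, it reduces to nonsingularity.
- We construct a *Mean-Field Ring Game* (MFRG), in which team means keep time and team deviations compute. We show that no order of individual updates can gain by breaking its protocol (Lemmas 4.1 and 4.2).
- We prove that the question is undecidable, and in fact $\Pi^0_1$-complete, arbitrarily close to diagonal dominance (Theorem 4.4). Hence no effectively checkable family of certificates is both sound and complete.
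- We transfer the result to natural policy gradient and to temporal-difference (TD) learning (Section 5).

The longer proofs are in the Appendix.

**MFRG Illustration.** Five teams update in cyclic order, and their means change sign in every sweep. Each letter of an alphabet has a *gate*, made of a switch agent and a relay team. The timing of a gate determines whether its letter is applied.

| Team | Role of the mean | Role of the deviation |
|---|---|---|
| 1 | collects the test result | stores the current vector |
| 2 | penalizes a switch that moved too soon | none |
| 3 | rewards an early relay | applies the letters of the late gates |
| 4 | charges the same amount for an early switch | none |
| 5 | penalizes an unfinished gate | none |

A gate breaks even when it moves entirely early or entirely late. Any other timing loses amplitude over time. Amplitude can then grow only through a positive test result.

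**Related Work.** With constant rates, convergence for all ratios of small rates is the classical $D$-stability problem [5], which is decidable by quantifier elimination. Chasnov et al. [4] treat two scalar players, and So and Ma [6] study robustness to fixed preconditioners. All games constructed here are $D$-stable.

If updates may also use *delayed* information, Chazan and Miranker [7] show that scaled strict diagonal dominance is necessary and sufficient. Without delays it is no longer necessary, and one arrives at the stability problem for desynchronized systems. Motivated by that problem, Kozyakin [8] showed that stability under arbitrary switching has no semialgebraic criterion. This does not exclude an algorithm.

The closest results are those of Blondel and Tsitsiklis [9] and Blondel and Canterini [10]. They prove that boundedness of all products of two *arbitrary* matrices is undecidable. Their switches replace a whole vector at once. In our problem every switch is a projection that changes a single coordinate, and the switches can be interleaved freely. To our knowledge, decidability in this case was open. Existing noncomputability results for learning in games [11, 12] use nonlinear dynamics.

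We borrow the matrix encoding of words from Paterson [13] and the test-and-restart idea from [9]. Our ring resembles the handshake circuits of Muller and Bartky [14].

**The work of Zaman, Koppel, Laurière and Başar [1]** suggested both the question and the main tool. They prove convergence of independent natural policy gradient between teams under a block diagonal dominance condition. Their analysis splits each team into a mean-field system and a deviation system. They use this splitting to solve a game. We use it to place a clock and a memory in the same coordinates, so that a schedule cannot disturb the memory without damaging the clock.

**Notation:** We write $[n]=\{1,\dots,n\}$, $e_i$ for a coordinate vector, $\mathbf 1$ for the all-ones vector and $\|\cdot\|$ for the Euclidean or spectral norm. For $v\in\mathbb R^M$, its mean is $\bar v$ and its deviation is $\Pi v=v-\bar v\mathbf 1$.

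## 2. Setup & Convergence Characterization

**Quadratic Games.** Agent $i\in[N]$ chooses $x_i\in\mathbb R$ and pays
$$J^i(x)=\tfrac12\big(x_i-(Gx)_i\big)^2,$$
where $G$ is a rational matrix with zero diagonal. Put $A=I-G$. The individual gradients form the vector $Ax$, and the origin is the unique Nash equilibrium exactly when $A$ is nonsingular. The game is *strongly monotone* if $A+A^\top\succ0$. Its *dominance ratio* is
$$d(A)=\max_i\sum_{j\ne i}|A_{ij}|.$$

**Independent Gradient Play.** The agents update by
$$x_{k+1}=(I-D_kA)x_k,\qquad D_k=\operatorname{diag}(\eta^1_k,\dots,\eta^N_k).\tag{2.1}$$

**Definition 2.1.** A schedule is *admissible* if there are $\lambda\in(0,1]$ and $\alpha_k\in(0,1/(2N)]$ with $\sum_k\alpha_k=\infty$ such that $\lambda\alpha_k\le\eta^i_k\le\alpha_k$ for all $i,k$. The game is *schedule-robust* if $x_k\to0$ for every $x_0$ and every admissible schedule.

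Thus all rates are small and positive, and their ratios are bounded along each schedule. Constant, periodic and decreasing rates are all allowed.

**Characterization of Convergence.** A *move* of agent $i$ replaces $x_i$ by its best response $(Gx)_i$. Its matrix is the projection $P_i=I-e_ie_i^\top A$.

**Theorem 2.2.** *A game is schedule-robust if and only if $A$ is nonsingular and every finite product of the $P_i$ has spectral radius at most one. In that case*
$$\|x_k\|\le C\exp\Big(-C'\sum_{l<k}\alpha_l\Big)\|x_0\|,$$
*where $C,C'>0$ depend only on $A$ and $\lambda$. If some product has spectral radius above one, there are periodic admissible schedules with arbitrarily small rates under which almost every trajectory grows exponentially.*

The proof is in Appendix A. If $d(A)\le1$, each $P_i$ is nonexpansive in the maximum norm. Such a game is therefore schedule-robust if and only if $\det A\ne0$.

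## 3. Mean-Field Ring Game (MFRG)

An instance of the Post correspondence problem (PCP) consists of pairs of words $(u_j,v_j)$ over $\{1,2\}$. A solution is a nonempty sequence with $u_{j_1}\cdots u_{j_l}=v_{j_1}\cdots v_{j_l}$. Neary [15] reduces the halting problem to solvability of instances with five pairs.

Throughout, $M=9$ is the team size and $m=11$ is the number of letters. Constants in $O(\cdot)$ depend only on these two numbers.

**Encoding Words in Deviations.** Let $\operatorname{val}(u)$ be the value of $u$ as a decimal numeral, with value $0$ for the empty word. This map is injective. Put
$$\phi(\alpha,\beta)=(1,\alpha,\beta,\alpha^2,\alpha\beta,\beta^2).$$
Appending $(u_j,v_j)$ to a pair of words changes their values by an affine map. It therefore acts on $\phi$ by an integer matrix $U_j$. Let $\ell$ be the linear functional with $\ell(\phi(\alpha,\beta))=1-(\alpha-\beta)^2$.

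On the eight-dimensional space $\mathbb Re_{\rm in}\oplus\mathbb R^6\oplus\mathbb Re_{\rm out}$, define eleven linear maps:

- $\mathrm{Start}_j$ sends $e_{\rm in}$ to $U_j\phi(0,0)$, for $j\in[5]$.
- $\mathrm{Step}_j$ acts on $\mathbb R^6$ by $U_j$, for $j\in[5]$.
- $\mathrm{Test}$ sends $v\in\mathbb R^6$ to $\ell(v)e_{\rm out}$.

Each map vanishes on the summands not mentioned. Identify this space with $\mathbf 1^\perp\subset\mathbb R^M$ by a rational isomorphism, and let the maps vanish on $\mathbf 1$. Call them $W_1,\dots,W_m$, so that $W_a=\Pi W_a\Pi$.

Let $b=e_{\rm in}$, and let $c\in\mathbf 1^\perp$ represent the $e_{\rm out}$-coordinate. Rescale each of these objects by a positive rational so that $\|W_a\|,\|b\|,\|c\|\le1$.

**Lemma 3.1.** *The instance has a solution if and only if $c^\top W_{a_L}\cdots W_{a_1}b>0$ for some nonempty word $a_1\cdots a_L$.*

*Proof.* The value is zero unless the word consists of one Start, any number of Steps, and one Test, in that order. In that case it is a positive multiple of $1-(\alpha-\beta)^2$, where the integers $\alpha,\beta$ encode the two concatenations. ∎

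**MFRG Construction.** There are five *ring teams* $x^1,\dots,x^5\in\mathbb R^M$. For each $a\in[m]$, gate $a$ has a *switch* $s_a\in\mathbb R$ and a *relay team* $z_a\in\mathbb R^M$. Each coordinate is an agent, so $N=5M+m(M+1)=155$. Put
$$S_{jk}=\operatorname{sign}(j-k),\qquad f^j=\frac14\sum_{k\ne j}S_{jk}\bar x^k .$$
Fix a sufficiently small rational $\epsilon>0$, independent of the instance, and let $\delta=\epsilon^2$. The matrix $G$ is defined by the best responses
$$
\begin{aligned}
x^1&\leftarrow f^1\mathbf 1-\delta\big(\Pi x^3+\bar x^5\,b+(c^\top x^3)\mathbf 1\big),\\
x^2&\leftarrow f^2\mathbf 1-\epsilon Me_1\textstyle\sum_a s_a,\\
x^3&\leftarrow f^3\mathbf 1+\epsilon\mathbf 1\textstyle\sum_a\bar z_a+\delta\sum_a\big(\delta W_ax^1-\Pi z_a\big),\\
x^4&\leftarrow f^4\mathbf 1-\epsilon Me_1\textstyle\sum_a s_a,\\
x^5&\leftarrow f^5\mathbf 1+\epsilon Me_1\textstyle\sum_a\big(4\bar z_a+8s_a-13\bar x^1\big),\\
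s_a&\leftarrow\bar x^1,\\
z_a&\leftarrow(2s_a-\bar x^1)\mathbf 1+\delta W_ax^1 .
\end{aligned}\tag{3.1}
$$
A move updates *one coordinate* of one line. No team appears on its own right-hand side, so $G$ has zero diagonal.

**Separating Means from Deviations.** Consider a sequence of moves, and disregard the gate moves for the moment. A *block* is a maximal run of moves by one ring team. It is *complete* if every member of that team moves in it. A *sweep* consists of five consecutive complete blocks, of teams $1,\dots,5$ in that order. Gate agents may move at any time.

Take consecutive sweeps $t=0,1,\dots$ and signs $\sigma_t=-\sigma_{t-1}\in\{\pm1\}$. At the end of sweep $t$, define
$$y^j_t=\sigma_t\bar x^j,\qquad p_t=\sigma_t\Pi x^1,\qquad q_t=\sigma_t\Pi x^3,$$
and the *amplitude*
$$H_t=y^5_t+\tfrac34y^4_t+\tfrac12y^3_t+\tfrac14y^2_t+\epsilon m\,y^1_t .$$

For $j\in\{2,4,5\}$, let $\tau^j_t$ be the time of the last move in sweep $t$ of the first member of team $j$. Let $\tau^{3,k}_t$ be the time of the last move of member $k$ of team 3. The *gain* of gate $a$ is
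$$
\begin{aligned}
g_{t,a}={}&\big[-\sigma_ts_a(\tau^2_t)-y^1_{t-1}\big]+\Big[\frac1M\sum_k\sigma_t\bar z_a(\tau^{3,k}_t)-\sigma_ts_a(\tau^4_t)\Big]\\
&+4\big[\sigma_t\bar z_a(\tau^5_t)-y^1_t\big]+8\big[\sigma_ts_a(\tau^5_t)-y^1_t\big].
\end{aligned}\tag{3.2}
$$

The *new values* of gate $a$ in sweep $t$ are given by
$$\sigma_ts_a=y^1_t,\qquad \sigma_tz_a=y^1_t\mathbf 1+\delta W_ap_t .$$
Its *old values* are the new values of sweep $t-1$. Suppose that $s_a$ is old at $\tau^2_t$, and that both $s_a$ and $z_a$ are new at $\tau^5_t$. We then call the gate

- *open* if $z_a$ is old at every $\tau^{3,k}_t$ and $s_a$ is old at $\tau^4_t$;
- *closed* if $z_a$ is new at every $\tau^{3,k}_t$ and $s_a$ is new at $\tau^4_t$.

**Lemma 3.2.** *For $t\ge1$,*
$$H_t-H_{t-1}=\delta\,c^\top q_{t-1}+\epsilon\sum_ag_{t,a}+r_t,\tag{3.3}$$
*where $r_t=-\frac{\delta\sigma_t}{M}\sum_{a,k}\big(\Pi z_a(\tau^{3,k}_t)\big)_k$. An open or closed gate has $g_{t,a}=0$. If $t\ge2$ and every gate is open or closed in sweep $t$, then $r_t=0$ and*
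$$q_t=\delta^3\sum_{a\ \rm open}W_a\big(q_{t-1}+q_{t-2}+(y^5_{t-1}+y^5_{t-2})\,b\big).\tag{3.4}$$

*Proof.* List the numbers $y^j_t$ in chronological order as $(Y_\nu)$. By (3.1),
$$Y_\nu=\tfrac14(Y_{\nu-1}+Y_{\nu-2}+Y_{\nu-3}+Y_{\nu-4})+w_\nu,\tag{3.5}$$
where $w_\nu$ collects the terms containing $\epsilon$ or $\delta$. Hence
$$I_\nu=Y_\nu+\tfrac34Y_{\nu-1}+\tfrac12Y_{\nu-2}+\tfrac14Y_{\nu-3}\quad\text{satisfies}\quad I_\nu-I_{\nu-1}=w_\nu.\tag{3.6}$$
Each agent's final value is set by its last move. So the five terms $w_\nu$ of sweep $t$ sum to
$$\delta c^\top q_{t-1}+\epsilon\sum_ag_{t,a}+\epsilon m(y^1_{t-1}-y^1_t)+r_t,$$
which gives (3.3).

For an open or closed gate, all four brackets in (3.2) vanish. Also, all members of team 3 then read the same $z_a$, so the gate contributes nothing to $r_t$.

The vector $\sigma_t(\delta W_ax^1-\Pi z_a)$ read by team 3 is zero for a closed gate. For an open gate it equals $\delta W_a(p_t+p_{t-1})$. The first line of (3.1) gives $p_t=\delta(q_{t-1}+y^5_{t-1}b)$, and (3.4) follows. ∎

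## 4. Establishing Undecidability

Lemma 3.2 describes the game when the protocol is followed. We must now control every other order of moves. Put $\zeta=\sqrt\epsilon$. The first lemma shows that growth can occur only through a run of sweeps.

**Lemma 4.1** (Synchronization). *Suppose that a sequence of moves starts from $\|x\|_\infty\le1/2$ and takes a ring coordinate outside $[-1,1]$. Before this first happens, there are consecutive sweeps $0,\dots,T$, with $T\ge2$, and alternating signs $\sigma_t$ such that:*

1. *In sweep $t$, each ring coordinate equals $-\sigma_t+O(\zeta)$ before its first move and $\sigma_t+O(\zeta)$ afterwards.*
2. *Throughout, $|s_a|\le1$ and $\|z_a\|_\infty\le3+\delta\sqrt M$.*
3. *$H_T-H_1\ge\zeta$.*

The proof is in Appendix B. The next lemma charges a fixed amount for every misuse of a gate.

**Lemma 4.2** (Gate penalty). *In the run of Lemma 4.1, let $n_a$ count the sweeps $t\in\{2,\dots,T\}$ in which gate $a$ is neither open nor closed. Then*
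$$\sum_{t=2}^Tg_{t,a}\le40-\frac{n_a}{4M^3}.$$

The proof is in Appendix C. Misusing a gate can corrupt the deviations, but this gains only $O(\delta)$ in amplitude. The penalty has the larger order $\epsilon$. This gives the following dichotomy, proved in Appendix D.

**Theorem 4.3.** *There is an absolute constant $\epsilon_0>0$ such that the following holds for $0<\epsilon\le\epsilon_0$.*

1. *If the PCP instance has no solution, every product of moves of the MFRG has maximum-norm operator norm at most $8$.*
2. *If it has a solution, some product of moves has spectral radius greater than one.*

We can now state the main result.

**Theorem 4.4.** *Fix $\kappa>0$. Schedule-robustness is undecidable, and is $\Pi^0_1$-complete, for rational games with $N=155$ agents that satisfy*
$$d(A)\le1+\kappa,\qquad A+A^\top\succeq I .$$
*More precisely, no algorithm distinguishes between the following two cases:*

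- *Under every admissible schedule, (2.1) converges at a rate exponential in $\sum_l\alpha_l$.*
- *Under some periodic admissible schedules with arbitrarily small rates, (2.1) diverges exponentially from almost every initial point.*

*Proof.* Take $\epsilon=\omega^3$ with $\omega>0$ rational. Change variables to $\omega s_a$ and $\omega^2z_a$. This diagonal similarity preserves the unit diagonal of $A$, and it conjugates every $P_i$ and every $I-D_kA$.

In the new variables, $G=G_0+O(\omega)$ entrywise. Here $G_0$ equals $S\otimes\mathbf 1\mathbf 1^\top/(4M)$ on the ring and is zero elsewhere. The matrix $G_0$ is skew-symmetric, and its absolute row sums are at most one. For small $\omega$, depending only on $\kappa$, both displayed conditions hold and $\epsilon\le\epsilon_0$. In particular, $A$ is nonsingular.

The matrix $A$ is computable from the PCP instance. By Theorems 2.2 and 4.3, the first case holds if the instance has no solution, and the second holds otherwise. This proves $\Pi^0_1$-hardness.

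For membership, use Theorem 2.2. One can enumerate all products of the $P_i$ and compare each spectral radius with one exactly. ∎

## 5. Consequences for Learning Algorithms

**Certificates.** The games that are not schedule-robust can be enumerated, so by Theorem 4.4 the robust ones cannot. Every sound family of finite, algorithmically checkable certificates therefore misses some robust game of Theorem 4.4. This covers polyhedral and sum-of-squares Lyapunov certificates of unrestricted size.

**Natural Policy Gradient.** Let $a_i^\top$ be row $i$ of $A$, and put $h_i=a_i-e_i/2$. Consider the one-stage LQ game
$$X_1=X_0+\sum_ie_iu^i,\qquad X_0\sim\mathcal N(0,I),\qquad J^i=\mathbb E\big[\tfrac14(u^i)^2+(h_i^\top X_1)^2\big],$$
with policies $u^i=-K^iX_0$. Let $K$ have rows $K^i$. The natural gradient of player $i$ is $a_i^\top K-h_i^\top$. Hence each column of $K-K^*$ follows (2.1), where $K^*$ is the unique equilibrium gain. Convergence of independent natural policy gradient under all admissible schedules is thus undecidable, even with horizon one.

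**TD Learning.** Fix a rational discount $\gamma\in(0,1)$ and a step size $\alpha\in(0,1]$. Form a buffer of 155 transitions with zero rewards. Transition $i$ goes from a state with features $e_i$ to a state with features $G^\top e_i/\gamma$.

A linear TD(0) update on transition $i$ multiplies the weight vector by $(1-\alpha)I+\alpha P_i$. Products of these matrices are convex combinations of products of moves. Conversely, repeating one transition approximates $P_i$ arbitrarily well. By Theorem 4.3, it is undecidable whether some initialization and replay order make the weights unbounded.

## 6. Conclusion

We have shown that convergence of independent learning under all schedules has no algorithmic characterization. The threshold in the dominance ratio is sharp. At ratio one a determinant decides the question, and any larger bound makes it undecidable.

The result concerns worst-case schedules and exact convergence. The bound on the ratio of rates may depend on the schedule, and we do not settle the problem in which that bound is given in advance. We have not tried to minimize the number of agents. The case of two exactly zero-sum teams also remains open.

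# Appendix

## A. Proof of Theorem 2.2 [Characterization]

**Necessity.** If $A$ is singular, (2.1) has a nonzero fixed point. Now suppose that a product of moves has spectral radius above one. For any $\alpha\in(0,1/(2N)]$,
$$(I-\alpha e_ie_i^\top A)^n=P_i+(1-\alpha)^n(I-P_i)\longrightarrow P_i .$$
Replace each move by $n$ such steps, and then replace the zero rates by $\lambda\alpha$. For large $n$ and small $\lambda>0$, the spectral radius remains above one by continuity. Repeating this schedule gives exponential growth outside a proper subspace.

**Sufficiency for bounded products.** Suppose that $A$ is nonsingular and that the products of moves are bounded. Define $|x|=\sup_Q\|Qx\|$, where $Q$ ranges over all products, including the identity. Every $P_i$ is nonexpansive in this norm.

The eigenvalues of
$$B=I-\frac A{2N}=\frac I2+\frac1{2N}\sum_iP_i$$
lie in the disc with center $1/2$ and radius $1/2$, and none equals one. Hence $|B^n|\le C_0r^n$ for some $C_0$ and some $r<1$.

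At step $k$, put $d_i=\eta^i_k-\lambda\alpha_k\ge0$, $\pi_k=1-\sum_id_i$ and $\beta_k=\lambda\alpha_k/\pi_k$. Then
$$I-D_kA=\pi_k(I-\beta_kA)+\sum_id_iP_i.\tag{A.1}$$
We have $\pi_k\ge1-N\alpha_k(1-\lambda)\ge\max\{\lambda,e^{-2N\alpha_k}\}$, so $\lambda\alpha_k\le\beta_k\le\alpha_k$.

The matrix $I-\beta_kA=(1-2N\beta_k)I+2N\beta_kB$ is nonexpansive. Expanding a product over any window of steps in powers of $B$ gives
$$\Big|\prod_k(I-\beta_kA)\Big|\le C_0\exp\Big(-2N(1-r)\lambda\sum_k\alpha_k\Big).$$
Choose $R\ge1$ so that this is at most $1/2$ whenever $\sum_k\alpha_k\ge R$.

Now expand (A.1) over a window with $\sum_k\alpha_k\in[R,R+1]$. The result is a convex combination of nonexpansive matrices, in which $\prod_k(I-\beta_kA)$ has weight at least $e^{-2N(R+1)}$. Its norm is therefore at most $1-\frac12e^{-2N(R+1)}$. Splitting time into such windows gives the claimed rate, from any starting time.

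**The general case.** We use two published facts about finite sets of matrices.

- The joint spectral radius is the supremum of $\rho(Q)^{1/n}$ over all $n$ and all products $Q$ of length $n$ [16].
- A set with no nontrivial common invariant subspace and joint spectral radius at most one has bounded products [17, Chapter 2].

Put the $P_i$ in a common block triangular form with irreducible diagonal blocks. By the two facts, each diagonal block has bounded products. The matrices $A=\sum_i(I-P_i)$ and $I-D_kA=I+\sum_i\eta^i_k(P_i-I)$ have the same triangular form. The preceding argument therefore applies to each diagonal block.

The off-diagonal blocks of $I-D_kA$ are bounded by a constant times $\alpha_k$. By variation of constants, they contribute a factor polynomial in $\sum_l\alpha_l$, which is absorbed by decreasing $C'$. ∎

## B. Proof of Lemma 4.1 [Synchronization]

Stop the sequence at the first move that takes a ring coordinate outside $[-1,1]$. Until then, (3.1) gives the bounds in item 2. Consequently, every move of ring team $j$, including the last one, produces a value within $C_1\epsilon$ of $f^j$, for an absolute constant $C_1$. Take $\epsilon$ so small that
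$$C_1\epsilon\le\zeta,\qquad(8M)^{10}\zeta<\tfrac12 .$$

Let $B_1,\dots,B_n$ be the blocks. During a block of team $j$, the number $f^j$ is constant. So all values produced in the block are within $2C_1\epsilon$ of each other. Call a block *$\theta$-tight with sign $\sigma$* if one of these values $v$ satisfies $\sigma v\ge1-\theta$.

**One step backwards.** Let $B_\nu$, a block of team $j$, be $\theta$-tight with sign $\sigma$, where $\zeta\le\theta\le(8M)^9\zeta$. Then $\sigma f^j\ge1-2\theta$. This number is an average of $4M$ terms, each at most one. Hence, during $B_\nu$,
$$\sigma S_{jk}\,x^k_i\ge1-8M\theta>\tfrac12\qquad\text{for all }k\ne j,\ i\in[M].\tag{B.1}$$
These agents must already have moved, so $\nu>1$. Let $k$ be the team of $B_{\nu-1}$. The last value produced in $B_{\nu-1}$ is still held during $B_\nu$. Thus $B_{\nu-1}$ is $8M\theta$-tight with sign $\sigma S_{jk}$.

**The order is cyclic.** Suppose also that $\theta\le(8M)^8\zeta$, and apply (B.1) to $B_{\nu-1}$. A team $l\notin\{j,k\}$ moves in neither block, so its two prescribed signs agree:
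$$S_{jl}=S_{jk}S_{kl}\qquad\text{for all }l\notin\{j,k\}.$$
If $k<j$, no index lies between $k$ and $j$, so $k=j-1$. If $k>j$, all other indices lie between them, so $(j,k)=(1,5)$. Thus $k$ is the cyclic predecessor of $j$, and the block sign changes exactly when passing from team 5 to team 1.

The same application of (B.1) shows that, at the start of $B_\nu$, each member of team $j$ is within $(8M)^2\theta$ of $\sigma S_{jk}S_{kj}=-\sigma$.

**A long run.** The last block $B_n$ is $\zeta$-tight. Starting there, step back to an earlier $\zeta$-tight block at distance at most five, for as long as one exists. Let $B_{n_0}$ be the block where this stops.

By the backward step, the blocks $B_{n_0-8},\dots,B_n$ exist and are all $(8M)^8\zeta$-tight. They therefore follow the cyclic order.

Take one of them, $B_\nu$ with $\nu<n$, and let $\sigma$ be its sign. Its team starts at $-\sigma+O(\zeta)$. By (B.1) for $B_{\nu+1}$, every member ends at $\sigma+O(\zeta)$. So $B_\nu$ is complete. Every move in it produces $\sigma+O(\zeta)$, which gives item 1.

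**The amplitude increases.** Let $Y_\nu$ be the team mean at the end of $B_\nu$, multiplied by the sign of the block. Then (3.5) and (3.6) hold for $n_0\le\nu<n$, with $|w_\nu|\le C_1\epsilon$.

The five blocks before $B_{n_0}$ are complete and are not $\zeta$-tight. Hence
$$I_{n_0-1}\le\tfrac52(1-\zeta).$$
The last move produces a value of modulus above one. So the average of $Y_{n-1},\dots,Y_{n-4}$ is at least $1-C_1\epsilon$, and each of them is at least $1-4C_1\epsilon$. Therefore
$$I_{n-1}-I_{n_0-1}\ge\tfrac52\zeta-O(\epsilon).$$

Each block changes $I$ by at most $C_1\epsilon$, so for small $\epsilon$ this range contains at least three full sweeps. Discard the partial sweeps at its ends, and number the others $0,\dots,T$. The discarded blocks and sweeps $0$ and $1$ account for a change of $O(\epsilon)$. Also, $H_t$ differs by $O(\epsilon)$ from the value of $I$ at the end of sweep $t$. Thus $H_T-H_1\ge\frac52\zeta-O(\epsilon)\ge\zeta$. ∎

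## C. Proof of Lemma 4.2 [Gate Penalty]

**An ideal gate.** Fix $a$, and let $\xi=\frac1M\sum_i\operatorname{sign}(x^1_i)$. From time $\tau^5_0$ on, run an ideal gate that moves at the same times as the actual one, with rules
$$\hat s\leftarrow\xi,\qquad\hat z_i\leftarrow2\hat s-\xi .$$
Initialize it with the actual values, clipping the relay coordinates to $[-3,3]$. Then $|\hat s|\le1$ and $|\hat z_i|\le3$ at all times.

The ideal and actual values differ by $O(\zeta)$. Errors do not accumulate, because the switch reads only team 1, and the relay reads only team 1 and the switch. Define $\hat g_t$ by (3.2), using the ideal values and replacing $y^1_{t-1},y^1_t$ by $1$. Then $g_{t,a}=\hat g_t+O(\zeta)$.

Define the deficits
$$E_t=1-\sigma_t\hat s(\tau^5_t)\in[0,2],\qquad F_{t,i}=\max\{0,\,1-\sigma_t\hat z_i(\tau^5_t)\}\in[0,4],$$
and put $V_t=2E_t+\frac1M\sum_iF_{t,i}\in[0,8]$.

**An amortized bound.** Consider the interval $(\tau^5_{t-1},\tau^5_t]$, and multiply all ideal values by $\sigma_t$. Then $\xi$ is nondecreasing from $-1$ to $1$, in steps of $2/M$, and it reaches $1$ before $\tau^2_t$. The switch starts at $-1+E_{t-1}$.

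At any time in the interval, the value of $\hat z_i$ has one of three origins.

- (a) It was held at the start. Then $\hat z_i\le-1+F_{t-1,i}$.
- (b) It was computed before the switch first moved in the interval. Then $\hat z_i\le-1+2E_{t-1}$.
- (c) It was computed after the switch moved. At that time $\hat s\le\xi$, so $\hat z_i\le\hat s\le1$. Moreover, $\hat s$ is nondecreasing from then on.

The first bracket of $\hat g_t$ is nonpositive. For the second, all three cases give
$$\hat z_i(\tau^{3,k}_t)-\hat s(\tau^4_t)\le F_{t-1,i}+2E_{t-1}.\tag{C.1}$$
For the third, use $u-2\le u/2$ for $u\in[0,4]$ to obtain
$$\hat z_i(\tau^5_t)-1\le-F_{t,i}+\tfrac12(F_{t-1,i}+2E_{t-1}).$$
The fourth bracket equals $-E_t$. Summing with the weights in (3.2) yields
$$\hat g_t\le3V_{t-1}-4V_t.\tag{C.2}$$

**Small deficits force an exact reset.** Say that the gate is *reset* in sweep $t$ if the following happen in order before $\tau^5_t$: all members of team 1 move, the switch moves, and every relay member moves. Repeated moves of team 1 within its block change nothing. So a reset gate holds exactly its new values at $\tau^5_t$, its ideal values equal $1$, and $V_t=0$.

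We claim that
$$V_{t-1},V_t<1/M^2\quad\Longrightarrow\quad\text{the gate is reset in sweep }t.\tag{C.3}$$
Indeed, the hypothesis gives $\hat z_i(\tau^5_t)>1-1/M$ for every $i$. Origins (a) and (b) would give a value below $-1+1/M$. So the origin is (c), and the switch value used exceeds $1-1/M$. That value is an earlier value of $\xi$ in the interval, so it equals $1$. This proves (C.3).

**The case of equality.** Suppose that the gate is reset in sweeps $t-1$ and $t$. The ideal gate then starts the interval at $-1$, and all its values lie in $1+\frac2M\mathbb Z$.

The last two brackets of $\hat g_t$ vanish. The first is a nonpositive multiple of $2/M$. By (C.1), the second is an average of $M^2$ nonpositive multiples of $2/M$. Thus either $\hat g_t\le-2/M^3$, or $\hat g_t=0$ and
$$\hat s(\tau^2_t)=-1,\qquad\hat z_i(\tau^{3,k}_t)=\hat s(\tau^4_t)\quad\text{for all }i,k.$$
In the latter case, call sweep $t$ *regular*. All other sweeps, including those without the two resets, are *irregular*.

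In a regular sweep, any move of the switch in the interval before $\tau^2_t$ occurred while $\xi=-1$. Team 1 had not yet moved, so the actual switch is old at $\tau^2_t$. After that time $\xi=1$, so $\hat s(\tau^4_t)\in\{-1,1\}$.

- If $\hat s(\tau^4_t)=-1$, the switch is old until $\tau^4_t$. Each relay value at a time $\tau^{3,k}_t$ was either held from the start or computed with $-2-\xi=-1$. In the second case team 1 had not yet moved, so the computation reproduced the old value. The gate is open.
- If $\hat s(\tau^4_t)=1$, each of those relay values has origin (c), with $\hat s=\xi=1$. These relay values, and the switch at $\tau^4_t$, are new. The gate is closed.

In particular, $g_{t,a}=\hat g_t=0$ in every regular sweep.

**Counting.** Let $n'\ge n_a$ be the number of irregular sweeps in $\{2,\dots,T\}$. Let $n''$ count those among them for which the gate is reset in both $t-1$ and $t$. Put $V=\sum_{t=0}^TV_t$.

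By (C.3), every other irregular sweep has $\max\{V_{t-2},V_{t-1},V_t\}\ge1/M^2$. Hence $n'\le n''+3M^2V$.

In the $n''$ sweeps, the right side of (C.2) is zero while $\hat g_t\le-2/M^3$. Therefore
$$\sum_{t=2}^T\hat g_t\le V_0+4V_1-V-\frac{2n''}{M^3}\le40-\frac{n'}{3M^3}.$$
Passing from $\hat g_t$ to $g_{t,a}$ costs $O(\zeta)$ in each irregular sweep and nothing in the regular ones. For small $\epsilon$, the sum of the actual gains is at most $40-n'/(4M^3)$. ∎

## D. Proof of Theorem 4.3 [Dichotomy]

**No solution.** We show that a sequence of moves starting from $\|x\|_\infty\le1/2$ never takes a ring coordinate outside $[-1,1]$. By (3.1), all coordinates then stay in $[-4,4]$, which gives the bound $8$.

Suppose otherwise, and take the run of Lemma 4.1. Let $n\le\sum_an_a$ count the sweeps in $\{2,\dots,T\}$ in which some gate is neither open nor closed.

Let $\mathcal C$ be the convex cone generated by the vectors $W_{a_L}\cdots W_{a_1}b$ with $L\ge1$. It contains every $W_ab$ and is invariant under every $W_a$. By Lemma 3.1, $c^\top v\le0$ for all $v\in\mathcal C$. Put $\Delta_t=\operatorname{dist}(q_t,\mathcal C)$. Then
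$$c^\top q_t\le\Delta_t\le\|q_t\|\le\sqrt M .$$

Suppose that every gate is open or closed in sweep $t\ge2$. Since $y^5_{t-1},y^5_{t-2}>0$, equation (3.4) gives
$$\Delta_t\le m\delta^3(\Delta_{t-1}+\Delta_{t-2})\le\tfrac14(\Delta_{t-1}+\Delta_{t-2}).$$
At the other $n+2$ indices we use $\Delta_t\le\sqrt M$. Summing gives $\sum_{t=0}^T\Delta_t\le2\sqrt M(n+2)$.

The remainder $r_t$ is $O(\delta)$ in the $n$ exceptional sweeps and zero in the other sweeps $t\ge2$. Equation (3.3) and Lemma 4.2 now give
$$H_T-H_1\le40m\epsilon-\frac{\epsilon n}{4M^3}+O(\delta)(n+2).$$
Since $\delta=\epsilon^2$, the coefficient of $n$ is negative for small $\epsilon$. So $H_T-H_1\le O(\epsilon)$, which contradicts $H_T-H_1\ge\sqrt\epsilon$.

**A solution exists.** Let $a_1\cdots a_L$ be the Start–Step–Test word of a solution. Start with every coordinate equal to $1$. Regard this state as the end of sweep $0$, with $\sigma_0=1$. Then $p_0=q_0=0$, and the gates hold their new values.

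Given the set of gates to be opened, perform a sweep in the following order, moving each agent once:

1. teams 1 and 2;
2. the switches, and then the relays, of the gates to be closed;
3. teams 3 and 4;
4. the switches, and then the relays, of the gates to be opened;
5. team 5.

Each gate is then open or closed as prescribed. Open no gate in odd sweeps. In sweep $2l$, open only gate $a_l$, with $l$ read modulo $L$. The resulting sequence of moves is periodic.

*The means stay positive.* We claim that, at the end of each sweep $t$, the numbers $\sigma_tx^j_i$ are positive and within a factor of two of each other. This holds at $t=0$. Suppose that they lie in $[\mu/2,\mu]$ after sweep $t-1$.

The gate values are then $O(\mu)$. So the next values differ by $O(\epsilon\mu)$ from those given by (3.5) with $w_\nu=0$. The latter are convex combinations of $y^2_{t-1},\dots,y^5_{t-1}$, each with weight at least $1/4$ on $y^5_{t-1}$. They are at least $\mu/2$ and lie in an interval of length $3\mu/8$. The new ratio is therefore at most $7/4+O(\epsilon)<2$. The claim follows, and it gives
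$$0<H_t\le6y^5_t .$$

*The deviations execute the word.* We have $q_t=0$ for odd $t$. By (3.4),
$$q_{2l}=\delta^3W_{a_l}\big(q_{2l-2}+(y^5_{2l-1}+y^5_{2l-2})\,b\big).$$
Every letter annihilates $e_{\rm out}$, and every letter other than a Start annihilates $b$. So each period begins afresh with its Start letter, and $c^\top q_t=0$ except after the Test. After the Test of period $k\ge0$,
$$c^\top q_{2L(k+1)}=\chi\,(y^5_{2Lk+1}+y^5_{2Lk}),\qquad\chi=\delta^{3L}c^\top W_{a_L}\cdots W_{a_1}b>0 .$$

By (3.3), $H_t$ is nondecreasing, and
$$H_{2L(k+1)+1}\ge\Big(1+\frac{\delta\chi}{6}\Big)H_{2Lk+1}.$$
A periodic sequence of moves thus has an exponentially growing trajectory. Its product over one period has spectral radius greater than one. ∎
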